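# Core Sets of Nearly Minimal Size for Zonotopes and Minkowski Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of enclosing a full-dimensional Minkowski sum of $n$ compact convex sets in $\mathbb R^d$ in a translate of a weighted sum of only $d+k$ of its summands, where $k\le d$. For arbitrary summands and $k\ge2$, we show that this can be done while increasing the mean width by a factor $O((d/k)^2)$, independent of $n$. For zonotopes, we improve the factor to $O((d/k)\sqrt{\log(2d/k)})$ and prove that this order is optimal when $k$ is at least a constant multiple of $\sqrt d$. We also obtain a two-sided approximation of zonotopes within a factor $O((d/k)\log(2d/k))$. Consequently, every $d$-dimensional subspace of $L_1$ embeds into $\ell_1^{d+k}$ with that distortion. These are existence results; no polynomial running time is claimed.

**Key Words.** Core sets, zonotopes, Minkowski sums, sparsification, volume potentials.

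## 1. Introduction

Given nonempty compact convex sets $\mathcal C_1,\dots,\mathcal C_n\subseteq\mathbb R^d$ and weights $u\ge0$, let

$$\mathcal Z(u):=u_1\mathcal C_1+\dots+u_n\mathcal C_n,\qquad \mathcal Z:=\mathcal C_1+\dots+\mathcal C_n. \tag{1}$$

We ask how well a few summands can represent $\mathcal Z$. The principal case is that of the segments $\mathcal C_i=[-p^i,p^i]$ determined by points $p^1,\dots,p^n$. Then $\mathcal Z$ is a zonotope, with support function $\sum_i|\langle p^i,x\rangle|$. This function is the objective in least-absolute-deviation regression and in the fitting of median hyperplanes. It is also the general form of the norm of a subspace of $\ell_1^n$.

Let $\omega$ denote the mean width. We call $\mathcal X\subseteq\{1,\dots,n\}$ a *$\rho$-core set* if some $u\ge0$ supported on $\mathcal X$ satisfies

$$\mathcal Z(u)\text{ contains a translate of }\mathcal Z,\qquad \omega(\mathcal Z(u))\le\rho\,\omega(\mathcal Z). \tag{2}$$

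For a zonotope, the translation is unnecessary and $\omega$ is proportional to the total length of the segments. We call $\mathcal X$ a *strong $\rho$-core set* of a zonotope if $u$ can be chosen with

$$\mathcal Z\subseteq\mathcal Z(u)\subseteq\rho\mathcal Z. \tag{3}$$

Clearly, (3) implies (2).

Kumar and Yıldırım (Ref. 1) proved that the minimum-volume enclosing ellipsoid has core sets whose size does not depend on $n$. Their method starts from a small subset of large volume and adds points that increase a volume potential. Refinements appear in Refs. 2–3. They asked whether other geometric problems admit similar core sets, whether lower bounds can be proved, and whether a common framework exists. We take up these questions for Minkowski sums. A full-dimensional zonotope needs at least $d$ segments, so we concentrate on core sets of size $d+k$ with $k\le d$.

Earlier work on this problem concerns mainly much larger subsets. Following Bourgain, Lindenstrauss, and Milman (Ref. 4), Talagrand (Ref. 5) showed that $O(d\log d)$ segments give (3) for any fixed $\rho>1$. General symmetric summands were treated in Ref. 6. Recently, Reis and Rothvoss (Ref. 7) reduced the number of segments to $O(d)$. For sums of rank-one quadratic forms, our range of sizes is covered by Batson, Spielman, and Srivastava (Ref. 8): $d+k$ terms approximate the associated ellipsoid within a factor $O(d/k)$.

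Sizes close to $d$ have also been studied as an embedding problem. Euclidean space embeds into $\ell_1^{d+k}$ with distortion $O(\sqrt{(d/k)\log(2d/k)})$ (Refs. 9–10). For $\ell_p^d$ with $1<p<2$, Naor and Zvavitch (Ref. 11) obtained a bound that grows with $d$. Johnson and Schechtman (Ref. 12) obtained one that depends only on $p$ and $d/k$, and the construction of Friedland and Guédon (Ref. 13) has distortion $C(p)^{d/k}$. We are not aware of an earlier bound polynomial in $d/k$ for general subspaces of $L_1$.

Our main result is that every zonotope has a $\rho$-core set of size at most $d+k$ with

$$\rho=O\big((d/k)\sqrt{\log(2d/k)}\big), \tag{4}$$

and that (4) is best possible for $C\sqrt d\le k\le d$, where $C$ is an absolute constant. In particular, the bound $O(d/k)$ for ellipsoids fails for zonotopes. We also obtain strong core sets of the same size with

$$\rho=O\big((d/k)\log(2d/k)\big), \tag{5}$$

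and core sets with $\rho=O((d/k)^2)$ for arbitrary convex summands when $k\ge2$.

The proofs use several earlier ideas. Following the volume of a convex body while segments are added to it or subtracted from it is the idea of Ref. 7. The moving barrier in Section 3 is modeled on Ref. 8, and repeated halving is used in Ref. 5. The main additional ingredient is Lemma 4.2. It replaces volume by a Gaussian measure that contracts as the segments are processed, and it may be viewed as a small-probability form of the contraction principle (Ref. 14). It allows halving to continue until $O(k)$ segments remain, far below the dimension, while a set of fewer than $d$ segments of maximum volume absorbs the errors.

Section 2 reformulates the problem and collects the tools that we need. Section 3 treats arbitrary summands. Section 4 proves (4) and (5), and Section 5 proves the lower bound. Section 6 lists what remains open.

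**1.1. Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B$ for its unit ball. Superscripts index vectors and subscripts index their components. The support function of a compact convex set $\mathcal K$ is $h_{\mathcal K}$, and

$$\mathcal K\ominus\mathcal L:=\{z: z+\mathcal L\subseteq\mathcal K\}.$$

Symmetric means symmetric about the origin. We normalize the mean width by $\omega(\mathcal K):=\mathbb E\,h_{\mathcal K}(g)$, where $g$ is a standard Gaussian vector. It is monotone, translation invariant, and linear under Minkowski combinations. The letters $C,C_0,C_1,\dots$ and $c,c_1,\dots$ denote positive absolute constants; those without a subscript may change from line to line.

## 2. Formulations

We assume throughout that:

(A1) The set $\mathcal Z$ has a nonempty interior.

For a zonotope, this means that $p^1,\dots,p^n$ span $\mathbb R^d$. Repeated points are allowed. The inclusion $\mathcal Z\subseteq\mathcal Z(u)$ then reads

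$$\sum_i|\langle p^i,x\rangle|\le\sum_iu_i|\langle p^i,x\rangle|,\qquad x\in\mathbb R^d. \tag{6}$$

It is convenient to bound the total weight rather than the mean width.

**Lemma 2.1.** Consider a class of compact convex sets in $\mathbb R^d$ that is closed under positive dilations. Suppose that, for every $n$ and every $n$ members satisfying (A1), there is $u\ge0$ with at most $m$ positive components such that $\mathcal Z(u)$ contains a translate of $\mathcal Z$ and $\sum_iu_i\le\gamma n$. Then every such family has a $2\gamma$-core set of size at most $m$.

**Proof.** Replace $\mathcal C_i$ by $n_i:=\max\{1,\lceil n\omega(\mathcal C_i)/\omega(\mathcal Z)\rceil\}$ copies of $\mathcal C_i/n_i$. The sum is unchanged. There are at most $2n$ pieces, each of mean width at most $\omega(\mathcal Z)/n$. Apply the hypothesis to the pieces and recombine those that come from the same summand. □

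We use three standard facts.

(F1) For a convex body $\mathcal K$ and a compact convex set $\mathcal L$, let $\Gamma(\mathcal K,\mathcal L)$ be $d$ times the mixed volume $V(\mathcal K,\dots,\mathcal K,\mathcal L)$. It is Minkowski linear in $\mathcal L$, and $\Gamma(\mathcal K,\mathcal K)=d\operatorname{vol}\mathcal K$. Moreover,

$$\operatorname{vol}(\mathcal K+\mathcal L)\ge\operatorname{vol}\mathcal K+\Gamma(\mathcal K,\mathcal L), \tag{7a}$$

$$\operatorname{vol}(\mathcal K\ominus\mathcal L)\ge\operatorname{vol}\mathcal K-\Gamma(\mathcal K,\mathcal L). \tag{7b}$$

Inequality (7a) follows from the nonnegativity of mixed volumes. For full-dimensional $\mathcal L$, the derivative of $\operatorname{vol}(\mathcal K\ominus t\mathcal L)$ is $-\Gamma(\mathcal K\ominus t\mathcal L,\mathcal L)$ as long as the volume is positive, so (7b) follows from their monotonicity. The general case follows by approximating $\mathcal L$ from outside. See Ref. 15, Sections 5.1 and 7.5.

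(F2) Every Gaussian measure $\mu$, possibly degenerate, is log-concave (Ref. 16). Thus, for nonempty compact convex sets and $0<t<1$,

$$\mu((1-t)\mathcal K+t\mathcal L)\ge\mu(\mathcal K)^{1-t}\mu(\mathcal L)^t.$$

(F3) Centered, jointly Gaussian variables $G_j$ satisfy the Šidák inequality (Ref. 17):

$$\mathbb P(|G_j|\le t_j\text{ for all }j)\ge\prod_j\mathbb P(|G_j|\le t_j).$$

## 3. Greedy Algorithm for Arbitrary Summands

Fix an integer $r\ge1$ and define $\beta$ by $1+\beta/n=e(1+d/r)$. For a convex body $\mathcal M$, let

$$\Phi(\mathcal M):=\max_{t\ge0}\ e^{\beta t}\operatorname{vol}(\mathcal M\ominus t\mathcal Z). \tag{8}$$

The maximum is attained, since the volume is continuous in $t$ and vanishes for large $t$. Like the algorithm of Ref. 1, the following procedure starts from a set of large volume and then makes greedy additions. A summand may be chosen repeatedly.

**Algorithm 3.1.**

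- Step 1. Let $\mathcal M$ be a sum of $d+r$ of the sets $\mathcal C_i$ that has the largest volume.
- Step 2. Repeat $r$ times: choose $i$ maximizing $\Phi(\mathcal M+\mathcal C_i)$ and set $\mathcal M\leftarrow\mathcal M+\mathcal C_i$.
- Step 3. Return $\mathcal M$.

**Theorem 3.1.** For every integer $r\ge1$, every family satisfying (A1) has a $\rho$-core set of size at most $d+2r$ with

$$\rho=2e(d+r)(d+2r)/r^2.$$

**Proof.** Let $V_m$ be the largest volume of a sum of $m$ summands, with repetitions allowed. By (A1), $V_m>0$ for $m\ge d$.

Let $\mathcal M$ attain $V_{m+1}$. The values $\Gamma(\mathcal M,\mathcal C_i)$ over its $m+1$ terms add up to $dV_{m+1}$, and $\mathcal M\ominus\mathcal C_i$ is the sum of the other terms. Deleting the term with the smallest value and using (7b), we obtain

$$V_m\ge[1-d/(m+1)]\,V_{m+1}.$$

This is the analogue of the determinant inequality behind backward subset selection (see Ref. 18). It implies that

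$$V_{d+2r}\le(1+d/r)^rV_{d+r}. \tag{9}$$

Next, let $t$ attain the maximum in (8) for some body $\mathcal M$, and put $\mathcal K:=\mathcal M\ominus t\mathcal Z$. For $\eta>0$, the optimality of $t$ and (7b) give

$$e^{-\beta\eta}\operatorname{vol}\mathcal K\ge\operatorname{vol}(\mathcal K\ominus\eta\mathcal Z)\ge\operatorname{vol}\mathcal K-\eta\,\Gamma(\mathcal K,\mathcal Z).$$

Letting $\eta\to0$ shows that $\Gamma(\mathcal K,\mathcal Z)\ge\beta\operatorname{vol}\mathcal K$. Hence, $\Gamma(\mathcal K,\mathcal C_i)\ge(\beta/n)\operatorname{vol}\mathcal K$ for some $i$. Since $(\mathcal M+\mathcal C_i)\ominus t\mathcal Z\supseteq\mathcal K+\mathcal C_i$, inequality (7a) yields

$$\Phi(\mathcal M+\mathcal C_i)\ge(1+\beta/n)\Phi(\mathcal M).$$

Now let $\mathcal M$ be the output of Algorithm 3.1 and let $t$ be its maximizer in (8). By the last inequality and (9),

$$e^{\beta t}V_{d+2r}\ge\Phi(\mathcal M)\ge(1+\beta/n)^rV_{d+r}\ge e^rV_{d+2r}.$$

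Thus, $t\ge r/\beta\ge r^2/[en(d+r)]$. The body $\mathcal M/t$ contains a translate of $\mathcal Z$ and has total weight $(d+2r)/t$. Lemma 2.1 completes the proof. □

## 4. Zonotopes

In this section, $\mathcal C_i=[-p^i,p^i]$. We first construct weights satisfying (6). That condition is invariant under invertible linear maps, so in the construction we may assume that

$$\sum_ip^i(p^i)^T=I. \tag{10}$$

**4.1. Initial Volume Maximization.** Fix an integer $r$ with $0\le r<d$. Let $\mathcal J$ index $d-r$ points that span a parallelotope of the largest $(d-r)$-dimensional volume. Let $w^j$, $j\in\mathcal J$, be the dual basis of these points within their span, and put

$$a_{ij}:=\langle p^i,w^j\rangle.$$

The next lemma is the usual exchange argument for subsets of maximum volume (compare Ref. 19).

**Lemma 4.1.** For every $j\in\mathcal J$,

$$\max_i|a_{ij}|\le1,\qquad\sum_ia_{ij}^2\le n/(r+1). \tag{11}$$

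**Proof.** Let $\mathcal L$ be the span of the points indexed by $\mathcal J\setminus\{j\}$. Then $w^j\perp\mathcal L$ and $\operatorname{dist}(p^j,\mathcal L)=1/\|w^j\|$. By maximality, $\operatorname{dist}(p^i,\mathcal L)\le1/\|w^j\|$ for all $i$, which gives $|a_{ij}|\le1$. By (10),

$$r+1=\sum_i\operatorname{dist}(p^i,\mathcal L)^2\le n/\|w^j\|^2,\qquad\sum_ia_{ij}^2=\|w^j\|^2.\qquad\square$$

**4.2. One Halving Step.** We wish to double or delete each segment according to a fair coin, while losing at most $h_{\mathcal K}$ in the support function. The next lemma shows that this is possible if a few segments are exempted and lengthened slightly instead. Their number is governed by a single Gaussian probability, and the dimension plays no role.

**Lemma 4.2.** Let $v^1,\dots,v^m\in\mathbb R^d$, let $\mathcal K$ be a symmetric compact convex set, and let $0<\delta<1$ and $\nu>0$. Suppose that independent standard Gaussian variables $g_i$ satisfy

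$$\mathbb P\Big(4\sum_ig_iv^i\in\mathcal K\Big)\ge e^{-\nu}. \tag{12}$$

Then there are random variables $\xi_1,\dots,\xi_m$ with the following properties:

(a) Given $\xi_1,\dots,\xi_{i-1}$, either $\xi_i=\delta$ with certainty, or $\xi_i$ is uniform on $\{-1,1\}$.

(b) In every outcome, $h_{\mathcal K}(x)+\sum_i\xi_i|\langle v^i,x\rangle|\ge0$ for all $x$.

(c) The number $s$ of indices with $\xi_i=\delta$ satisfies $\mathbb Es\le12\sqrt{\nu m}/\delta$.

**Proof.** If $\nu>m$, take every $\xi_i=\delta$. Otherwise, put $\kappa:=\tfrac14\sqrt{\nu/m}\le\tfrac14$. Let $\mu_i$ be the law of $4\sum_{l>i}g_lv^l$. Starting with $\mathcal K_0:=\mathcal K$, we construct symmetric compact convex sets $\mathcal K_i$ such that

$$P_i:=\mu_i(\mathcal K_i)>0,\qquad h_{\mathcal K_i}(x)\le h_{\mathcal K_{i-1}}(x)+\xi_i|\langle v^i,x\rangle|. \tag{13}$$

Consider step $i$. Write $\mathcal L:=\mathcal K_{i-1}$ and $v:=v^i$, and define

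$$\mathcal L^+:=\mathcal L+[-v,v],\qquad\mathcal L^-:=(\mathcal L-v)\cap(\mathcal L+v),\qquad\phi(t):=\mu_i(\mathcal L-tv).$$

By symmetry and (F2), $\phi$ is even and log-concave. Since $P_{i-1}=\mathbb E\phi(4g_i)$, we have $\phi(0)\ge P_{i-1}>0$. Put

$$\alpha_\pm:=\mu_i(\mathcal L^\pm)/\phi(0),\qquad f:=\phi(1)/\phi(0),\qquad\theta:=P_{i-1}/\phi(0).$$

Then $\alpha_+\ge1\ge f$. The set $\mathcal L^+$ contains the union of $\mathcal L-v$ and $\mathcal L+v$, so

$$\alpha_++\alpha_-\ge2f. \tag{14}$$

Log-concavity gives $\phi(t)\le f\phi(0)$ for $|t|\ge1$ and $\phi(t)\le f^2\phi(0)$ for $|t|\ge2$. Also, $\mathbb P(|4g_i|<1)\le1/4$ and $\mathbb P(|4g_i|<2)\le1/2$. Therefore, $\theta\le1/4+f/4+f^2/2$, which implies that

$$\theta\le1-\tfrac34(1-f),\qquad\text{and}\qquad\theta\le f\ \text{ if }f\ge\tfrac12. \tag{15}$$

*Case 1: $\alpha_+>1+\kappa$ or $f<1-\kappa$.* Set $\xi_i:=\delta$ and

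$$\mathcal K_i:=\mathcal L+\delta[-v,v]=(1-\delta)\mathcal L+\delta\mathcal L^+.$$

By (F2) and (15),

$$\log(P_i/P_{i-1})\ge\delta\log\alpha_+-\log\theta\ge\delta\kappa/2. \tag{16}$$

In particular, (13) holds.

*Case 2: $\alpha_+\le1+\kappa$ and $f\ge1-\kappa$.* Choose $\xi_i=\pm1$ by a fair coin and set $\mathcal K_i:=\mathcal L^\pm$ accordingly. By (14), $\alpha_-\ge1-3\kappa>0$. Together with $\mathcal L^-+[-v,v]\subseteq\mathcal L$, this proves (13). Furthermore,

$$\alpha_+\alpha_-\ge\alpha_+(2f-\alpha_+)=f^2-(\alpha_+-f)^2\ge f^2(1-8\kappa^2).$$

By (15), the conditional expectation of $\log(P_i/P_{i-1})$ is

$$\tfrac12\log(\alpha_+\alpha_-)-\log\theta\ge\tfrac12\log(1-8\kappa^2)\ge-8\kappa^2. \tag{17}$$

Property (a) holds by construction. Since $\mu_m$ is the point mass at the origin, $P_m>0$ means that $0\in\mathcal K_m$. Hence, (13) gives (b). Finally, summing (16) and (17) yields

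$$0=\mathbb E\log P_m\ge-\nu+(\delta\kappa/2)\,\mathbb Es-8\kappa^2m.$$

Substituting the value of $\kappa$ proves (c). □

We shall take $\mathcal K$ to be a small multiple of the current zonotope plus a parallelotope generated by $\mathcal J$. The exponent in (12) then depends on $r$ rather than on $d$. From now on, $r\ge1$ and

$$\Lambda:=\log(2d/r).$$

**Lemma 4.3.** Let $v^1,\dots,v^m\in\mathbb R^d$, $0<\delta<1$, and $\mathcal H\subseteq\mathcal J$. For $j\in\mathcal J\setminus\mathcal H$, let $t_j\ge0$ satisfy $t_j^2\ge32\Lambda\sum_i\langle v^i,w^j\rangle^2$. Then (12) holds with

$$\mathcal K:=\delta\sum_i[-v^i,v^i]+\sum_{j\in\mathcal J\setminus\mathcal H}t_j[-p^j,p^j],\qquad\nu:=33(r+|\mathcal H|)/\delta^2. \tag{18}$$

**Proof.** A standard Gaussian variable $G$ satisfies

$$\mathbb P(|G|\le s)\ge\exp(-2/s^2),\qquad s>0. \tag{19}$$

For $s\ge\sqrt2$, this follows from the Chebyshev inequality. For $s\le\sqrt2$, concavity gives the lower bound $s/\sqrt8$, whereas $\exp(-2/s^2)\le s/(2\sqrt e)$.

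Let $\mathcal E$ consist of the vectors $y\in\mathbb R^m$ for which $\sum_iy_iv^i$ lies in the span of $\{p^j:j\in\mathcal J\setminus\mathcal H\}$. Its codimension is at most $r+|\mathcal H|$. Write $g=g'+g''$, where $g'\in\mathcal E$ and $g''\in\mathcal E^\perp$ are independent. Then $4\sum_ig_iv^i\in\mathcal K$ whenever

$$|4g_i''|\le\delta,\qquad i=1,\dots,m, \tag{20a}$$

$$\Big|4\sum_ig_i'\langle v^i,w^j\rangle\Big|\le t_j,\qquad j\in\mathcal J\setminus\mathcal H. \tag{20b}$$

The variances of the $g_i''$ add up to $\dim\mathcal E^\perp$. By (F3) and (19), event (20a) has probability at least $\exp[-32(r+|\mathcal H|)/\delta^2]$.

The $j$th variable in (20b) has variance at most $t_j^2/(2\Lambda)$, so it violates its bound with probability at most $e^{-\Lambda}=r/(2d)$. By (F3), event (20b) has probability at least $[1-r/(2d)]^d\ge e^{-r}$. The two events are independent. □

**4.3. Repeated Halving.** Define the integer $T\ge0$ by $2^T\le n/r<2^{T+1}$, and let

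$$\delta_\ell:=2^{-(T-\ell)/8}/24,\qquad\ell=0,\dots,T-1.$$

These numbers add up to less than $1/2$. Hence,

$$\prod_\ell(1-\delta_\ell)\ge1/2,\qquad\prod_\ell(1+\delta_\ell)\le2. \tag{21}$$

**Algorithm 4.1.**

- Step 1. Choose $\mathcal J$ as in Section 4.1 and set $u^0\leftarrow(1,\dots,1)$.
- Step 2. For $\ell=0,\dots,T-1$, execute Steps 3–5.
- Step 3. For $j\in\mathcal J$, set $Y_j^\ell\leftarrow2^{-T}\sum_iu_i^\ell a_{ij}^2$. Let $\mathcal H_\ell\leftarrow\{j\in\mathcal J:Y_j^\ell>\Lambda\}$.
- Step 4. Set $t_j^\ell\leftarrow(32\Lambda\,2^{\ell+T}Y_j^\ell)^{1/2}$ for $j\in\mathcal J\setminus\mathcal H_\ell$. Set all other components of $t^\ell\in\mathbb R^n$ to zero.
- Step 5. Apply Lemma 4.2 to the vectors $u_i^\ell p^i$ with $u_i^\ell>0$, using $\delta_\ell$, $\mathcal H_\ell$, and $t^\ell$ in (18). Set $u_i^{\ell+1}\leftarrow(1+\xi_i)u_i^\ell$. Zero weights remain zero.
- Step 6. Return $u\leftarrow2\big(u^T+\sum_{\ell<T}t^\ell\big)$, where $u^T$ denotes the last iterate.

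Since $0\le u_i^\ell\le2^\ell$, we have $\sum_i(u_i^\ell a_{ij})^2\le2^{\ell+T}Y_j^\ell$. Thus, Lemma 4.3 justifies Step 5.

**Theorem 4.1.** Let $p^1,\dots,p^n$ span $\mathbb R^d$ and let $1\le k\le d$. There is $u\ge0$ with at most $d+k$ positive components such that $\mathcal Z\subseteq\mathcal Z(u)$ and

$$\sum_iu_i\le Cn(d/k)\sqrt{\log(2d/k)}, \tag{22a}$$

$$\max_iu_i\le C(n/k)\log(2d/k). \tag{22b}$$

**Proof.** We analyze Algorithm 4.1 for $1\le r<d$ and choose $r$ at the end.

*Containment.* Let $h_\ell$ be the support function of $\mathcal Z(u^\ell)$. Lemma 4.2(b) gives

$$h_{\ell+1}(x)\ge(1-\delta_\ell)h_\ell(x)-\sum_jt_j^\ell|\langle p^j,x\rangle|.$$

Iterating and using (21), we obtain

$$h_T(x)+\sum_\ell\sum_jt_j^\ell|\langle p^j,x\rangle|\ge h_0(x)/2.$$

Hence, $\mathcal Z\subseteq\mathcal Z(u)$ in every outcome.

*Moments.* Fix numbers $b_i\ge0$. By Lemma 4.2(a), the conditional mean of $\xi_i$ is always at most $\delta_\ell$. Taking conditional expectations one index at a time, from the last to the first, yields

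$$\mathbb E\Big[\prod_i(1+b_iu_i^{\ell+1})\,\Big|\,u^\ell\Big]\le\prod_i\big[1+(1+\delta_\ell)b_iu_i^\ell\big].$$

By induction and (21),

$$\mathbb E\prod_i(1+b_iu_i^\ell)\le\prod_i(1+2b_i).$$

In particular, $\mathbb Eu_i^\ell\le2$. By (11), every term $2^{-T}u_i^\ell a_{ij}^2$ lies in $[0,1]$, where $e^y\le1+2y$. Taking $b_i=2^{1-T}a_{ij}^2$ and using (11) again, we obtain

$$\mathbb E\exp(Y_j^\ell)\le\exp\Big(2^{2-T}\sum_ia_{ij}^2\Big)\le e^8.$$

The Jensen and Markov inequalities now give

$$\mathbb EY_j^\ell\le8,\qquad\mathbb E|\mathcal H_\ell|\le de^{8-\Lambda}\le e^8r. \tag{23}$$

*Weights.* We have $\sum_{\ell<T}2^{(\ell+T)/2}\le3\cdot2^T\le3n/r$. Moreover, $t_j^\ell=0$ unless $Y_j^\ell\le\Lambda$. Together with (23), these facts imply that

$$\max_iu_i\le C(n/r)\Lambda\ \text{ in every outcome},\qquad\mathbb E\sum_iu_i\le Cn(d/r)\sqrt\Lambda. \tag{24}$$

*Support.* Let $m_\ell$ count the positive components of $u^\ell$. A segment survives Step 5 with certainty if it is exempted, and with probability $1/2$ otherwise. By Lemma 4.2(c),

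$$\mathbb E[m_{\ell+1}\mid u^\ell]\le m_\ell/2+6\delta_\ell^{-2}\big[33(r+|\mathcal H_\ell|)m_\ell\big]^{1/2}.$$

By (23) and the Cauchy–Schwarz inequality,

$$\mathbb Em_{\ell+1}\le\tfrac12\mathbb Em_\ell+C\,2^{(T-\ell)/4}(r\,\mathbb Em_\ell)^{1/2}.$$

Write $\mathbb Em_\ell=r2^{T-\ell}z_\ell^2$ with $z_\ell\ge0$. Then $z_0^2\le2$ and

$$z_{\ell+1}^2\le z_\ell^2+2C\,2^{-(T-\ell)/4}z_\ell\le\big(z_\ell+C\,2^{-(T-\ell)/4}\big)^2.$$

Summing a geometric series shows that $z_T$ is bounded by an absolute constant. Hence, $\mathbb Em_T\le Cr$.

By the Markov inequality, there is an outcome in which both $m_T$ and $\sum_iu_i$ are at most three times their means. In that outcome, $u$ has at most $d+C_1r$ positive components, where we may take $C_1\ge2$.

If $k\ge C_1$, choose $r:=\lfloor k/C_1\rfloor\ge k/(2C_1)$. Then (24) gives (22). If $k<C_1$, apply Lemma 4.1 with $r=0$. In this case, $p^i=\sum_{j\in\mathcal J}a_{ij}p^j$ with $|a_{ij}|\le1$, so the weights $u_j=n$ for $j\in\mathcal J$ suffice. □

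**4.4. Core Set Results.** We now remove the dependence on $n$. For the strong version only, we use the following consequence of the theorem of Reis and Rothvoss (Ref. 7): every zonotope in $\mathbb R^d$ has a strong $3$-core set of size at most $C_0d$.

**Theorem 4.2.** Let $\mathcal Z\subseteq\mathbb R^d$ be a full-dimensional zonotope and let $1\le k\le d$.

(a) There is a $\rho$-core set of size at most $d+k$ with $\rho=C(d/k)\sqrt{\log(2d/k)}$.

(b) There is a strong $\rho$-core set of size at most $d+k$ with $\rho=C(d/k)\log(2d/k)$.

**Proof.** Part (a) follows from (22a) and Lemma 2.1. For (b), choose a weighted sum $\mathcal Z'$ of at most $C_0d$ of the segments such that $\mathcal Z\subseteq\mathcal Z'\subseteq3\mathcal Z$. Applying Theorem 4.1 to these weighted segments gives

$$\mathcal Z\subseteq\mathcal Z'\subseteq\mathcal Z'(u)\subseteq3(\max_iu_i)\mathcal Z.$$

Now use (22b) with $n\le C_0d$. □

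**Corollary 4.1.** For $1\le k\le d$, every $d$-dimensional subspace of real $L_1$ embeds linearly into $\ell_1^{d+k}$ with distortion at most $C(d/k)\log(2d/k)$. In particular, this holds for $\ell_p^d$, uniformly in $1\le p\le2$.

**Proof.** Approximating a basis by simple functions embeds the subspace into some $\ell_1^n$ with distortion at most $2$. The resulting norm is the support function of a zonotope, so Theorem 4.2(b) applies. For $1\le p\le2$, the space $\ell_p^d$ is isometric to a subspace of $L_1$ (see Ref. 14). □

**Corollary 4.2.** Suppose that $p^1,\dots,p^n$ affinely span $\mathbb R^d$, and let $1\le k\le d$. There is $u\ge0$ with at most $d+1+k$ positive components such that every affine hyperplane $\mathcal A$ satisfies

$$\sum_i\operatorname{dist}(p^i,\mathcal A)\le\sum_iu_i\operatorname{dist}(p^i,\mathcal A)\le C(d/k)\log(2d/k)\sum_i\operatorname{dist}(p^i,\mathcal A).$$

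**Proof.** Apply Theorem 4.2(b) to the lifted points $(p^i,1)\in\mathbb R^{d+1}$. □

**Remark 4.1.** Inequality (22b) also gives an unweighted statement. Among any $n$ vectors spanning $\mathbb R^d$, some set $\mathcal X$ of at most $d+k$ indices satisfies

$$\sum_{i\in\mathcal X}|\langle p^i,x\rangle|\ge\frac{ck}{n\log(2d/k)}\sum_{i=1}^n|\langle p^i,x\rangle|,\qquad x\in\mathbb R^d.$$

## 5. Lower Bound

We show that Gaussian point sets attain the order (4). The factor $d/k$ comes from the small singular values of a nearly square matrix. The logarithmic factor comes from the large coordinates of the corresponding singular vectors.

We use the following estimate of Szarek (Ref. 20). If $s_1\ge\dots\ge s_N$ are the singular values of an $N\times N$ matrix with independent standard Gaussian entries, then

$$\mathbb P\big(s_{N-j}>Cj/\sqrt N\big)\le Ce^{-cj^2},\qquad1\le j\le N/2. \tag{25}$$

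**Lemma 5.1.** Let $\mathcal F\subseteq\mathbb R^{d+k}$ be a subspace of dimension $k$, where $1\le k\le d$. Let $\mathcal Q=\prod_i[-q_i,q_i]$, and suppose that at most $d/2$ of the numbers $q_i\ge0$ exceed $\sigma$. Then a standard Gaussian vector $y$ satisfies

$$\mathbb P(y\in\mathcal Q+\mathcal F)\le(4ed/k)^k\exp\big(-c_1de^{-\sigma^2}\big).$$

**Proof.** If $y\in\mathcal Q+\mathcal F$, then the polytope $\{f\in\mathcal F:y-f\in\mathcal Q\}$ has a vertex. That vertex is determined by $k$ independent equations $f_i=y_i\pm q_i$. There are at most $2^k\binom{d+k}{k}\le(4ed/k)^k$ choices of indices and signs.

For a fixed choice, $f$ depends only on the $k$ chosen coordinates of $y$. At least $d/2$ of the other $d$ coordinates have $q_i\le\sigma$. Given $f$, each of these independently satisfies $|y_i-f_i|\le q_i$ with probability at most

$$\mathbb P(|y_i|\le\sigma)\le1-ce^{-\sigma^2}.$$

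A union bound completes the proof. □

**Theorem 5.1.** There are absolute constants $c,C>0$ with the following property. For $C\sqrt d\le k\le d$, some full-dimensional zonotope in $\mathbb R^d$ with $O(d)$ segments has no $\rho$-core set of size at most $d+k$ with

$$\rho\le c(d/k)\sqrt{\log(2d/k)}.$$

The same bound therefore holds for strong core sets.

**Proof.** Condition (2) forces $\rho\ge1$, so we may assume that $d/k$ exceeds any prescribed absolute constant. It suffices to rule out

$$\rho:=c_2(d/k)\sqrt{\log(d/k)}$$

for a small constant $c_2$ chosen below.

Let $n:=Ad$ with $A:=4096$, and let $p^1,\dots,p^n$ be independent standard Gaussian vectors. Symmetrization and contraction (Ref. 14) give

$$\mathbb E\sup_{\|x\|=1}\Big|\sum_i|\langle p^i,x\rangle|-n\sqrt{2/\pi}\Big|\le4\sqrt{nd}=n/16.$$

By the Markov inequality and Gaussian concentration, for large $d$ the following holds with probability at least $1/2$:

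$$\mathcal Z\supseteq d\mathcal B,\qquad\sqrt d/2\le\|p^i\|\le2\sqrt d\quad\text{for all }i. \tag{26}$$

Assume (26), and suppose that $u$ satisfies (2) and is supported on a set $\mathcal X$ of size $N:=d+k$. Then $\sum_iu_i\le4\rho n$. The nonnegative integers $b_i:=\lceil u_i/\rho\rceil$ vanish outside $\mathcal X$, add up to at most $5n$, and satisfy

$$\mathcal Z(b)\supseteq(d/\rho)\mathcal B. \tag{27}$$

There are at most $2^n\binom{6n}{n}\le2^{7n}$ possible pairs $(\mathcal X,b)$. We claim that, for each fixed pair, (27) has probability at most $Ce^{-ck^2}$. If $k$ is a sufficiently large multiple of $\sqrt d$, these probabilities add up to less than $1/2$, and the theorem follows.

To prove the claim, let $G$ be the $N\times d$ matrix with rows $(p^i)^T$, $i\in\mathcal X$. Almost surely, $\mathcal F:=\ker G^T$ has dimension $k$. Let $\mathcal F'$ be spanned by $\mathcal F$ and the left singular vectors for the $k$ smallest singular values of $G$.

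Appending $k$ Gaussian columns to $G$ does not decrease any singular value. Hence, by (25) with $j=2k$, outside an event of probability $Ce^{-ck^2}$ we have

$$\|G^Ty\|\le C_2(k/\sqrt N)\|y\|,\qquad y\in\mathcal F'. \tag{28}$$

Put $\mathcal Q:=\prod_{i\in\mathcal X}[-b_i,b_i]$, so that $\mathcal Z(b)=G^T\mathcal Q$. Together, (27) and (28) imply that

$$\{y\in\mathcal F':\|y\|\le2\sqrt N\}\subseteq\tau\mathcal Q+\mathcal F,\qquad\tau:=2C_2\rho k/d. \tag{29}$$

This event depends only on the pair $(\mathcal F,\mathcal F')$. By rotational invariance, we may compute its probability by taking

$$\mathcal F'=\mathcal F+\operatorname{span}\{y^1,\dots,y^k\},$$

where the $y^l$ are independent standard Gaussian vectors, independent of $\mathcal F$. If (29) holds, then each $y^l$ either has norm greater than $2\sqrt N$ or belongs to $\tau\mathcal Q+\mathcal F$. The first alternative has probability at most $e^{-N/2}\le e^{-2k}$.

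For the second, note that at most $d/2$ of the $b_i$ exceed $10A$. Choose $c_2$ so that $\sigma:=10A\tau$ satisfies $\sigma^2\le\tfrac12\log(d/k)$. For every $\mathcal F$, Lemma 5.1 then gives

$$\mathbb P(y^l\in\tau\mathcal Q+\mathcal F)\le\exp\big[k\log(4ed/k)-c_1\sqrt{dk}\big]\le e^{-2k},$$

because $d/k$ is large. By independence, (29) has probability at most $(2e^{-2k})^k\le e^{-k^2}$. This proves the claim. □

**Remark 5.1.** Theorem 5.1 concerns weighted subsets of the given segments. It does not show that Corollary 4.1 is nearly optimal among all linear embeddings.

## 6. Conclusions and Future Work

We have determined, up to an absolute constant, how well $d+k$ of its own segments can enclose a zonotope, for $C\sqrt d\le k\le d$. The worst-case increase in mean width is of order $(d/k)\sqrt{\log(2d/k)}$. The plan of Ref. 1, in which a subset of large volume is followed by a potential-driven refinement, also extends to Minkowski sums of arbitrary compact convex sets.

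Four questions remain. For strong core sets, our bounds differ by a factor $\sqrt{\log(2d/k)}$. For arbitrary summands, the correct exponent of $d/k$ lies between $1$ and $2$. For $k$ much smaller than $\sqrt d$, the union bound in Section 5 fails, and we do not know the correct order. Finally, our procedures maximize volumes and evaluate measures of Minkowski differences, and we do not know whether the same guarantees can be achieved in polynomial time.
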